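# Leighton's Theorem for M-Fibrations, with Applications to Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Leighton's theorem, two finite undirected graphs with the same minimum base have a finite common cover. We ask for which commutative monoids $M$ this remains true for the $M$-fibrations of Boldi, Velarde and Makse. Two conditions are always necessary: $M$ must have refinement, and every summand of a periodic element must be periodic. We prove that they are sufficient in a class of monoids that contains all cancellative, all finite and all idempotent ones, and we show that they are not sufficient in general. In particular, the theorem holds for non-negative real weights and for weights modulo $m$, but fails for signed real weights. In the last case we determine exactly which pairs of connected graphs have a common cover.

## 1 Introduction and Motivations

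Leighton [4], extending the regular case settled by Angluin and Gardiner [3], proved that two finite graphs with the same universal cover have a finite common cover. In the language of graph fibrations [2], the hypothesis says that the two graphs have the same minimum base. The theorem has been reproved and extended several times, notably to coloured graphs [5, 6, 7, 8]. In the coloured versions, a covering must preserve the colour of every edge.

Boldi, Velarde and Makse [1] recently extended fibrations to graphs labelled on a commutative monoid $M$, so that an arc may lift to several arcs whose labels add up to its own (see also [9]). Minimum bases still exist, but pullbacks do not, and universal total graphs lose their universal property [1, Examples 5.1 and 5.2]. Their obstruction to pullbacks is that there are too many ways to complete a square. This suggests asking whether, for undirected graphs, there is always at least one:

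*For which monoids $M$ do any two undirected $M$-graphs with the same minimum base have a finite undirected common cover?*

For directed graphs the answer is essentially due to Gumm and Schröder [10]: $M$ must have the refinement property. Courcelle [11] proved a directed Leighton theorem for weights in $\mathbb N\cup\{\infty\}$. We know of no earlier treatment of the undirected question, in which the label of an edge has to be split compatibly at its two ends. The answer is different: both $\mathbb R$ and $\mathbb N\cup\{\infty\}$ have refinement, and Leighton's theorem fails for both.

Our main result (Theorem 6.1) answers the question for *almost cancellative* monoids. These include all finite monoids and all the metric monoids of [1]. For them, Leighton's theorem holds if and only if $M$ has refinement and every summand of a periodic element is periodic. Example 6.1 shows that some restriction on $M$ is needed.

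Part of our method is classical. We reduce the problem to gluing equations, in the spirit of [4, 7], and our counting obstruction is of the same nature as unimodularity in [5]. Some positive cases are also within reach of known tools. For $\mathbb R_{\ge0}$ a product formula suffices, and the direct limits of the monoids $\mathbb N^k$, characterized in [12, 13], can be handled with the coloured Leighton theorem. In general, however, labels can be neither divided nor regarded as multisets of colours. The two main new steps are an averaging lemma that replaces division (Lemma 5.4) and a procedure that corrects periodic errors (Lemma 6.3).

As an application, we characterize the pairs of connected real-weighted graphs that have a common cover.

## 2 Notations and Preliminaries

**Monoids.** All monoids are commutative and written additively. We write $a\le b$, and call $a$ a *summand* of $b$, if $a+x=b$ for some $x$. A *unit* is a summand of $0$. A monoid is *conical* if $0$ is its only unit, and *cancellative* if $a+c=b+c$ implies $a=b$.

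An element $a$ is *periodic* if $0,a,2a,\dots$ are not pairwise distinct. In this case some positive multiple $e$ of $a$ is *idempotent*, that is, $e+e=e$. The periodic elements form a submonoid, denoted by $P$.

**Couplings.** A *coupling* of two non-empty finite families $(a_i)$ and $(b_j)$ is a matrix over $M$ with row sums $a_i$ and column sums $b_j$. The two families are its *margins*. A monoid has *refinement* if $(a_1,a_2)$ and $(b_1,b_2)$ have a coupling whenever $a_1+a_2=b_1+b_2$. By induction, any two non-empty finite families with the same sum then have a coupling. In particular, we have the *splitting property*: if $u\le r_1+\dots+r_n$, then $u=u_1+\dots+u_n$ with $u_i\le r_i$.

**$M$-graphs and $M$-fibrations.** All graphs are finite and non-empty. We merge parallel arcs and regard a missing arc as an arc labelled $0$. An $M$-graph is thus a matrix $G:N_G\times N_G\to M$. By a *fibration* $\varphi:Q\to G$ we mean an epimorphic $M$-fibration, that is, a surjection $N_Q\to N_G$ such that
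$$\sum_{q'\in\varphi^{-1}(x)}Q(q',q)=G(x,\varphi(q))\qquad\text{for all }q\in N_Q,\ x\in N_G. \tag{1}$$

We use the following facts from [1, Theorems 4.1 and 5.1]. Every $M$-graph has a minimum fibration $\mu_G:G\to\hat G$ onto its *minimum base*, and the fibres of $\mu_G$ form the coarsest equitable partition of $G$. If $\varphi:Q\to G$ is a fibration, then $\hat Q\cong\hat G$, and $\mu_Q=\mu_G\circ\varphi$ under this isomorphism.

## 3 Common covers and their obstructions

**Definition 3.1 (Common cover, Leighton monoid).** An $M$-graph is *symmetric* if its matrix is symmetric. A *common cover* of two symmetric $M$-graphs $G,H$ is a symmetric $M$-graph $Q$ with fibrations $\varphi:Q\to G$ and $\psi:Q\to H$. We call $M$ a *Leighton monoid* if any two symmetric $M$-graphs with isomorphic minimum bases have a common cover.

Graphs with a common cover always have isomorphic minimum bases. If $M=\mathbb N$ and $G$ is the adjacency matrix of a simple graph, then a fibration from a symmetric $Q$ onto $G$ is an ordinary covering. So the case $M=\mathbb N$ contains Leighton's theorem.

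Symmetry constrains the sizes of the fibres. Call a symmetric $M$-graph *firmly connected* if its edges with non-periodic labels connect all its nodes.

**Lemma 3.1.** *Let $Q,G$ be symmetric, with $G$ firmly connected, and let $\varphi:N_Q\to N_G$ be any map satisfying (1). Then all fibres of $\varphi$ have the same size.*

*Proof.* Adding up in two ways the labels between the fibres of $x$ and $x'$ gives
$$|\varphi^{-1}(x)|\,G(x,x')=|\varphi^{-1}(x')|\,G(x,x').$$
If $G(x,x')$ is not periodic, the two sizes are equal. ∎

**Example 3.1.** Suppose that $M$ has a non-periodic unit, so that it contains a copy of $\mathbb Z$. Let
$$G=\begin{pmatrix}0&0&1&-1\\0&0&-1&1\\1&-1&1&0\\-1&1&0&1\end{pmatrix},\qquad
H=\begin{pmatrix}0&0&1&1&-2\\0&0&-1&-1&2\\1&-1&1&0&0\\1&-1&0&1&0\\-2&2&0&0&1\end{pmatrix}.$$
In both graphs the first two nodes have total weight $0$ and the others have total weight $1$. This partition is equitable, and both minimum bases are $\mathrm{diag}(0,1)$.

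Both graphs are firmly connected. In a common cover, the fibres over $G$ would therefore all have some size $k>0$, and those over $H$ some size $l>0$. Fibrations preserve total weights, so counting the nodes of weight $0$ and of weight $1$ gives $2k=2l$ and $2k=3l$. Hence there is no common cover.

**Theorem 3.1.** *If $M$ is a Leighton monoid, then:*

1. *$M$ has refinement;*
2. *every summand of a periodic element is periodic.*

*Proof.* 1. Let $a_1+a_2=b_1+b_2$. The graphs
$$G=\begin{pmatrix}a_1&a_2\\a_2&a_1\end{pmatrix},\qquad H=\begin{pmatrix}b_1&b_2\\b_2&b_1\end{pmatrix}$$
have the same one-node minimum base. Fix a node $q$ of a common cover, and add up the labels $Q(q',q)$ according to the four possible values of $(\varphi(q'),\psi(q'))$. By (1), the four sums form a coupling of $(a_1,a_2)$ and $(b_1,b_2)$.

2. Suppose not. Then $y+z=e$ for some idempotent $e$ and some non-periodic $y$. By Example 3.1, all units have finite order.

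Let $A$ be the $3\times3$ matrix with $2z$ on the diagonal and $y$ elsewhere, and let $B$ be the $3\times6$ matrix $(A\ \ A)$. All rows and columns of both matrices sum to $e$. Put
$$G=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix},\qquad H=\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix}.$$
These bipartite graphs are firmly connected and have the same one-node minimum base. Let $Q$ be a common cover.

Multiply all labels of $Q,G,H$ by a positive integer that annihilates the labels of $Q$ that are units. This preserves (1) and firm connectivity. A label of $Q$ between two nodes over the same side of $G$, or over the same side of $H$, was a summand of $0$, so it is now $0$.

Call $q$ *straight* if $\varphi(q)$ and $\psi(q)$ are both on the first side or both on the second, and *twisted* otherwise. A straight node and a twisted node lie over the same side of one of $G,H$, so the label between them is $0$. Hence (1) still holds, for both maps, on the nodes of either kind.

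Take a kind that is non-empty. On it, $\varphi$ and $\psi$ induce the same partition into two sides. By Lemma 3.1 the sides have sizes $3k,3k$ and also $3l,6l$, with $k,l>0$. This is a contradiction. ∎

## 4 Building a cover from local couplings

In this section $M$ has refinement. We reduce the construction of a cover to a problem about one arc of the base at a time.

**Definition 4.1 (Block pair).** A *block pair* consists of matrices $A:X\times X'\to M$ and $B:Y\times Y'\to M$, on non-empty finite index sets, such that all rows of both have the same sum $c$ and all columns of both have the same sum $d$. It is *proportional* if $|X|/|X'|=|Y|/|Y'|$.

A *left site* is an element of $X\times Y$, and a *right site* is an element of $X'\times Y'$. Left and right sites are always regarded as distinct. A *cell* is a pair $(e,f)$ with $e=(x,x')\in X\times X'$ and $f=(y,y')\in Y\times Y'$. It belongs to exactly two sites, $(x,y)$ and $(x',y')$.

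The cells of a site $v$ form a rectangle $E_v\times F_v$. A *coupling at $v$* is a coupling of $(A_e)_{e\in E_v}$ and $(B_f)_{f\in F_v}$. By refinement, there is a coupling at every site.

**Definition 4.2 (Consistent system).** A *system* of size $N\ge1$ assigns a list of $N|X'|$ couplings to each left site and a list of $N|X|$ couplings to each right site. We write $S_v$ for the sum of the list at $v$. The system is *consistent* if $S_v(\kappa)=S_{v'}(\kappa)$ for every cell $\kappa$ with sites $v,v'$.

Let $G,H$ be symmetric, and let $\alpha:G\to K$ and $\beta:H\to K$ be fibrations onto any $M$-graph $K$, with fibres $X_u$ and $Y_u$. For each ordered pair $(u,u')$ of nodes of $K$, possibly equal, restrict $G$ to $X_u\times X_{u'}$ and $H$ to $Y_u\times Y_{u'}$. This gives a block pair with $c=K(u',u)$ and $d=K(u,u')$.

**Proposition 4.1.** *If all these block pairs have consistent systems, then $G$ and $H$ have a common cover with $\alpha\circ\varphi=\beta\circ\psi$.*

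*Proof.* Let $N_{uu'}$ be the sizes of the systems, and let $L$ be a common multiple of the numbers $N_{uu'}|X_u||X_{u'}|$. By repeating lists, we may assume that the lists for $(u,u')$ have length $L/|X_u|$ at left sites and $L/|X_{u'}|$ at right sites.

The nodes of $Q$ are the tuples $(x,y,i,s)$ such that, for some $u$, we have $x\in X_u$, $y\in Y_u$, $1\le i\le L/|X_u|$ and $s\in\{0,1\}$. The maps $\varphi$ and $\psi$ are the first two projections. Labels between nodes with the same $s$ are $0$.

Let $v=(x,y)$ and $v'=(x',y')$ be a left and a right site of the block pair for $(u,u')$. Let $(R_i)$ and $(R'_j)$ be their lists, and let $\kappa$ be their common cell. By consistency, the families $(R_i(\kappa))_i$ and $(R'_j(\kappa))_j$ have the same sum. Choose a coupling of them, and use its $(i,j)$ entry as the label between $(x,y,i,0)$ and $(x',y',j,1)$, in both directions.

For a fixed node $(x,y,i,0)$, summing these labels over $j$ gives $R_i(\kappa)$. Summing further over $y'$ gives $G(x,x')$, while summing over $x'$ gives $H(y,y')$. This is (1) for $\varphi$ and $\psi$ at that node. The same computation with $R'_j$ applies to the nodes with $s=1$. ∎

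## 5 Cancellative monoids

In this section $M$ is cancellative and has refinement. Let $V$ be its group of differences tensored with $\mathbb Q$, and write $[a]$ for the image of $a$ in $V$. Thus $[a]=[b]$ if and only if $na=nb$ for some $n\ge1$.

The cone $V^+=\{[a]/n : a\in M,\ n\ge1\}$ has refinement, because a suitable multiple of an equation in $V^+$ comes from an equation in $M$. For matrices over $V$, we write $T\succeq T'$ if $T-T'$ has its entries in $V^+$.

We first solve the consistency equations in $V^+$, and then realize the solution by lists of couplings in $M$. The first lemma is the rational case of a standard argument [12, 13].

**Lemma 5.1.** *Let $C$ be a convex cone in a rational vector space, with refinement and with $C\cap-C=\{0\}$. Suppose that $\xi\in C^m$ satisfies finitely many homogeneous linear equations with rational coefficients. Then $\xi$ is a finite sum $\sum_k t_kw_k$, where $w_k\in C$ and each $t_k\in\mathbb Q_{\ge0}^m$ satisfies the same equations.*

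*Proof.* Start with the unit vectors as the $t_k$, and impose the equations one at a time. For the next equation $\ell=0$, rescale so that $\ell(t_k)\in\{0,1,-1\}$. Then the sum of the $w_k$ with $\ell(t_k)=1$ equals the sum of the $w_l$ with $\ell(t_l)=-1$.

If one of these families is empty, the other consists of zeros, and we delete its terms. Otherwise, take a coupling $(w_{kl})$ of the two families and replace their terms by the terms $(t_k+t_l)w_{kl}$. All the vectors now satisfy $\ell=0$ and the earlier equations. ∎

**Lemma 5.2.** *Take a proportional block pair, put $\rho=|X|/|X'|$, and fix a coupling $R_v$ at each site. There are a function $T$ from cells to $V^+$ and a rational $\delta>0$ such that the restriction $T_v$ to each site $v$ has the following properties:*

1. *its margins are $[A_e],[B_f]$ if $v$ is a left site, and $\rho[A_e],\rho[B_f]$ if $v$ is a right site;*
2. *$T_v\succeq\delta[R_v]$.*

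*Proof.* Since $|X|c=|X'|d$, we have $[d]=\rho[c]$. Let $U=V^+\cap-V^+$, choose a complement $V=U\oplus V_0$, and put $C=V^+\cap V_0$. Then $V^+=U\oplus C$ and $C\cap-C=\{0\}$. Projecting couplings shows that $C$ has refinement. We construct the two components of $T$ separately, keeping the names $A_e,B_f,c,R_v$ for the components of the data.

In $U$ the second property is automatic. The first holds, by direct summation, for
$$T(e,f)=\frac{A_e}{|Y'|}+\frac{B_f}{|X'|}-\frac{c}{|X'||Y'|}.$$

In $C$, apply Lemma 5.1 to the tuple formed by $c$ and all entries of $A$, $B$ and the $R_v$. The equations say that the rows of $A,B$ sum to $c$, that their columns sum to $\rho c$, and that each $R_v$ has the required margins. Each $t_k$ is then a set of such data over $\mathbb Q_{\ge0}$.

For the data $t_k$, put $T^k(e,f)=A_eB_f/c$, or $T^k=0$ if $c=0$. The first property holds for $T^k$. Moreover, $R_v(e,f)>0$ implies $A_e,B_f>0$ and hence $T^k(e,f)>0$, so the second property holds for all small $\delta$. Take $T=\sum_kT^kw_k$. ∎

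**Definition 5.1 (Switch).** An *alternating cycle* in a matrix is given by distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$, with $k\ge2$. Its *positive* cells are the $(i_t,j_t)$ and its *negative* cells are the $(i_{t+1},j_t)$, with indices modulo $k$.

Suppose that $R(\kappa)=u+r_\kappa$ at every negative cell $\kappa$. A *switch of $R$ by $u$* replaces these entries by $r_\kappa$ and adds $u$ at every positive cell.

Switches make sense over any monoid, and they preserve margins. To find enough of them, we extend the classical decomposition of a circulation into cycles.

**Lemma 5.3.** *Label the arcs of a strongly connected finite directed multigraph by elements of $M$, so that the incoming and outgoing sums agree at every node. Then there are elements $u_\gamma\in M$, indexed by the simple directed cycles, such that the label of each arc is the sum of the $u_\gamma$ over the cycles through it.*

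*Proof.* A closed walk decomposes into simple cycles. It therefore suffices to find such a representation by finitely many closed walks, counting arcs with multiplicity. We use induction on the number of nodes, the case of one node being trivial.

Choose a node $z$ and set its loops aside as closed walks. By cancellation, the remaining arcs into $z$ and out of $z$ have the same sum, and both families are non-empty. Take a coupling of them. Delete $z$, and for each pair of an incoming and an outgoing arc add a shortcut, labelled by the corresponding entry of the coupling. The new graph satisfies the hypotheses. Decompose it, and expand the shortcuts. ∎

The next lemma lets us pass from $V^+$ back to $M$. By an *average* we mean a rational convex combination.

**Lemma 5.4.** *Let $R$ be a coupling of $(a_i)_{i\in I}$ and $(b_j)_{j\in J}$. Let $T$ be a matrix over $V^+$ with margins $[a_i],[b_j]$, such that $T\succeq\delta[R]$ for some rational $\delta>0$. Then $T$ is an average of matrices $[R']$, where each $R'$ is obtained from $R$ by finitely many switches.*

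*Proof.* Let $Z$ be the set of all such averages. We may assume that $\delta<1$, and write
$$T=\delta[R]+(1-\delta)T',$$
where $T'$ has entries in $V^+$ and the same margins as $T$. Choose $n\ge1$ and a matrix $S$ over $M$ with $[S]=nT'$. After multiplying $n$ and $S$ by a suitable integer, $S$ is a coupling of $(na_i)$ and $(nb_j)$.

We claim that there is a rational $\varepsilon\in(0,1)$ such that
$$(1-\varepsilon)[R']+\varepsilon T'\in Z \tag{2}$$
for *every* $R'$ obtained from $R$ by switches.

Consider the directed graph on $I\sqcup J$ with an arc $i\to j$ labelled $S(i,j)$ and an arc $j\to i$ labelled $nR'(i,j)$, for all $i,j$. Lemma 5.3 applies to it. Its simple cycles of length greater than two are the alternating cycles, and those of length two contribute equally to $S$ and $nR'$. Hence
$$[S]-n[R']=\sum_\gamma[u_\gamma]\chi_\gamma,$$
where $\gamma$ ranges over the alternating cycles, and $\chi_\gamma$ is $1$ on positive cells, $-1$ on negative cells and $0$ elsewhere.

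We have $u_\gamma\le nR'(\kappa)$ at each of the at most $|I|$ negative cells $\kappa$ of $\gamma$. Apply the splitting property at these cells in turn. This writes $u_\gamma$ as a sum of at most $n^{|I|}$ elements, each of which is a summand of $R'(\kappa)$ at all the negative cells. Each of these elements defines a switch of $R'$ along $\gamma$.

Let $g$ be the number of alternating cycles, and put $m=gn^{|I|}+2n$. List the results of all these switches, each applied to $R'$ itself, and pad the list with copies of $R'$ to length $m$. The average of the list is
$$[R']+\frac{[S]-n[R']}{m}=\Bigl(1-\frac nm\Bigr)[R']+\frac nm\,T'.$$
This proves (2) with $\varepsilon=n/m$, which does not depend on $R'$.

By (2) and convexity, the map $z\mapsto(1-\varepsilon)z+\varepsilon T'$ sends $Z$ into itself. Iterating it from $[R]$, we obtain $\theta[R]+(1-\theta)T'\in Z$ for some rational $\theta\le\delta$. The matrix $T$ is an average of this point and $[R]$, so $T\in Z$. ∎

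**Example 5.1.** The hypothesis $T\succeq\delta[R]$ is needed. Let $M=\{0\}\cup(\mathbb Q_{>0}\times\mathbb Z_2)$, which is cancellative. It has refinement: for non-zero margins, pair a strictly positive rational coupling with any coupling in $\mathbb Z_2$.

For $a=(1,0)$ and $b=(1,1)$ we have $[a]=[b]$. The matrix $\mathrm{diag}([a],[a])$ is nevertheless not an average of couplings of $(a,a)$ and $(b,b)$. Such couplings would have to be diagonal, which would force $a=b$.

**Proposition 5.1.** *Every proportional block pair has a consistent system. Moreover, given a coupling $R_v$ at each site, all members of the list at $v$ may be taken to arise from $R_v$ by switches.*

*Proof.* Take $T$ from Lemma 5.2. Apply Lemma 5.4 to $T_v$ at left sites and to $T_v/\rho$ at right sites. For a sufficiently divisible $N$, this gives a system of size $N$ in which $[S_v]=N|X'|T_v$ at left sites, and
$$[S_v]=N|X|\,T_v/\rho=N|X'|\,T_v$$
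at right sites. So the two sums at each cell agree in $V$. After all lists are repeated a suitable number of times, they agree in $M$. ∎

Say that $G$ and $H$ have *proportional minimum bases* if there is an isomorphism $\hat G\cong\hat H$ under which, for all nodes $u$ of the base,
$$\frac{|\mu_G^{-1}(u)|}{|N_G|}=\frac{|\mu_H^{-1}(u)|}{|N_H|}.$$

**Theorem 5.1.** *Let $M$ be cancellative with refinement, and let $G,H$ be symmetric $M$-graphs.*

1. *If $G$ and $H$ have proportional minimum bases, then they have a common cover.*
2. *If $G$ and $H$ are firmly connected, the converse holds.*

*Proof.* 1. All block pairs over the common minimum base are proportional. Apply Propositions 5.1 and 4.1.

2. Let $Q$ be a common cover. By Lemma 3.1, the fibres of $\varphi$ and $\psi$ have constant sizes $k$ and $l$. Identify both minimum bases with $\hat Q$. Then $k|\mu_G^{-1}(u)|=|\mu_Q^{-1}(u)|=l|\mu_H^{-1}(u)|$ for all $u$. ∎

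## 6 Almost cancellative monoids

Write $a\sim b$ if $a+p=b+p'$ for some $p,p'\in P$. This is a congruence. We denote the quotient by $\bar M$ and the class of $a$ by $\bar a$.

**Definition 6.1 (Almost cancellative monoid).** A monoid is *almost cancellative* if $a+c=b+c$ implies $a\sim b$.

This class contains the cancellative monoids, the monoids with an absorbing element, and the monoids all of whose elements are periodic. In particular it contains all finite and all idempotent monoids. It is closed under finite products.

In the next three lemmas, $M$ is almost cancellative and satisfies the two conditions of Theorem 3.1, and a block pair is fixed.

**Lemma 6.1.** *There is a system such that $S_v(\kappa)\sim S_{v'}(\kappa)$ for every cell $\kappa$ with sites $v,v'$.*

*Proof.* If $c$ is periodic, then so are all entries of all couplings, since they are summands of $c$. In that case any system will do. Otherwise the block pair is proportional, because
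$$|X||Y'|\,c=|X'||Y'|\,d=|X'||Y|\,c.$$

The monoid $\bar M$ is cancellative, since $a+c+p=b+c+p'$ with $p,p'\in P$ implies $a+p\sim b+p'$. It also has refinement: if $a_1+a_2+p=b_1+b_2+p'$, project a coupling of $(a_1+p,a_2)$ and $(b_1+p',b_2)$.

Choose couplings $R_v$ over $M$, and apply Proposition 5.1 to their images in $\bar M$. It remains to show that every switch of $\bar R$, where $R$ is a coupling over $M$, is the image of a switch of $R$.

Suppose that $\bar u\le\bar R(\kappa)$. Then $u\le R(\kappa)+p$ for some $p\in P$. By splitting, $u=u_1+u_2$ with $u_1\le R(\kappa)$ and $u_2\le p$. Thus $u_2\in P$, and we may replace $u$ by its summand $u_1$ without changing $\bar u$. Doing this at each negative cell in turn, we obtain a representative of $\bar u$ by which $R$ can be switched. Since $\bar M$ is cancellative, the image of this switch is the given one. ∎

We shall remove the periodic errors by adding idempotents that absorb them. Adding an idempotent at one cell forces changes at other cells, and the next lemma shows that these changes close up.

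Fix a coupling $R_v$ at each site. Call a rectangle of cells $E\times F$ *closed for* $w\in M$ if the following hold at every site $v$:

- for each $e\in E\cap E_v$ there is $f\in F\cap F_v$ with $w\le R_v(e,f)$;
- for each $f\in F\cap F_v$ there is $e\in E\cap E_v$ with $w\le R_v(e,f)$.

**Lemma 6.2.** *If $u\le A_{e_0}$ and $u\le B_{f_0}$, then $u$ is a finite sum of elements, each of which has a closed rectangle containing $(e_0,f_0)$.*

*Proof.* We split $u$ repeatedly. Each current term $w$ carries a set $\Lambda$ of triples $(v,e,f)$ with $w\le R_v(e,f)$. Initially $w=u$ and $\Lambda=\emptyset$. Let $E$ consist of $e_0$ and the indices $e$ occurring in $\Lambda$, and define $F$ likewise. Then $w\le A_e$ for all $e\in E$, and $w\le B_f$ for all $f\in F$.

Suppose that the first condition fails for $v$ and $e$. Then $\Lambda$ contains no triple of the form $(v,e,f)$. Since
$$w\le A_e=\sum_{f\in F_v}R_v(e,f),$$
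we can write $w=\sum_fw_f$ with $w_f\le R_v(e,f)$. Give the term $w_f$ the set $\Lambda\cup\{(v,e,f)\}$. A failure of the second condition is treated symmetrically.

Each step strictly enlarges $\Lambda$, and there are finitely many triples, so the process ends. ∎

**Lemma 6.3.** *The block pair has a consistent system.*

*Proof.* Start from the system of Lemma 6.1, and let $R_v$ be the first member of the list at $v$. For a cell $\kappa$ with sites $v,v'$, refine an equation $S_v(\kappa)+p=S_{v'}(\kappa)+p'$ with $p,p'\in P$. This gives
$$S_v(\kappa)=t_\kappa+r_{v,\kappa},\qquad S_{v'}(\kappa)=t_\kappa+r_{v',\kappa}.$$
The two remainders are summands of $p'$ and $p$ respectively, so they are periodic.

If $\kappa=(e,f)$, then $S_v(\kappa)$ is a sum of common summands of $A_e$ and $B_f$. By splitting, so is $r_{v,\kappa}$. By Lemma 6.2, $r_{v,\kappa}$ is then a sum of terms $w$, each with a closed rectangle $\Gamma_w\ni\kappa$. Let $\mathcal W$ be the finite family of all these terms, over all $v$ and $\kappa$. They are periodic, so there is $\omega\ge1$ such that $\omega w$ is idempotent for all $w\in\mathcal W$.

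Let $w\in\mathcal W$, and let $(e,f)\in\Gamma_w$ be a cell of a site $v$. We claim that there are a coupling $R'$ at $v$ and a set $\Sigma$ of cells of $v$, with $(e,f)\in\Sigma\subseteq\Gamma_w$, such that
$$\omega R_v+\omega R'=2\omega R_v+\omega w\,\mathbf 1_\Sigma, \tag{3}$$
where $\mathbf 1_\Sigma$ is the indicator matrix of $\Sigma$.

If $w\le R_v(e,f)$, take $R'=R_v$ and $\Sigma=\{(e,f)\}$. Then (3) holds because $2\omega R_v(e,f)$ absorbs $\omega w$.

Otherwise, closedness provides cells $(e,f')$ and $(e',f)$ of $v$, lying in $\Gamma_w$, at which $w$ is a summand of $R_v$. Necessarily $e'\ne e$ and $f'\ne f$. Let $R'$ be the switch by $w$ that has these two negative cells, and let $\Sigma=\{(e,f),(e',f')\}$ be its set of positive cells. Equation (3) is clear except at the negative cells. There $R_v$ has an entry $w+w'$ and $R'$ has the entry $w'$, and (3) reads $\omega w+2\omega w'=2\omega w+2\omega w'$. This holds by idempotency, and the claim is proved.

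Choose $L\ge1$ at least $|\mathcal W|$ times the number of cells, and repeat all lists $2\omega L$ times. For each site $v$, each $w\in\mathcal W$ and each cell of $v$ in $\Gamma_w$, replace a separate group of $2\omega$ copies of $R_v$ by $\omega$ copies of $R_v$ and $\omega$ copies of the corresponding $R'$. By (3) and idempotency, the new sum at a cell $\kappa$ of $v$ is
$$2\omega L\,t_\kappa+2\omega L\,r_{v,\kappa}+\sum_{w\in\mathcal W:\ \kappa\in\Gamma_w}\omega w .$$
The middle term is a sum of idempotents that occur in the last sum, so it is absorbed. What remains does not depend on which site of $\kappa$ was chosen. ∎

We can now prove the main result.

**Theorem 6.1.** *For an almost cancellative monoid $M$, the following are equivalent:*

1. *$M$ is a Leighton monoid;*
2. *$M$ has refinement, and every summand of a periodic element is periodic;*
3. *for all symmetric $M$-graphs $G,H$ and all fibrations $\alpha:G\to K$ and $\beta:H\to K$, there is a common cover with $\alpha\circ\varphi=\beta\circ\psi$.*

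*Proof.* The first statement implies the second by Theorem 3.1. The second implies the third by Lemma 6.3 and Proposition 4.1. The third implies the first by taking $K$ to be the minimum base. ∎

The hypothesis on $M$ cannot be dropped, even for graphs with two nodes.

**Example 6.1.** Let $M$ be generated by $a,b,p,r,s$, subject to
$$a=a+p+s,\qquad b=b+r+s.$$
This is the graph monoid of a finite directed graph: it has one generator for each node, and each node that is not a sink equals the sum of its out-neighbours. Every such monoid has refinement [14, Proposition 4.4].

The relations preserve the numbers of letters $a$ and $b$ in a word, and they do not apply to words containing neither. Hence $0$ is the only periodic element and has no other summand. So both conditions of Theorem 3.1 hold.

In words without $a$, the relations preserve the number of letters $p$. In words without $b$, they preserve the number of letters $r$, and also the difference between the numbers of letters $p$ and $s$. Therefore
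$$p\not\le b,\qquad r\not\le a+p,\qquad k(a+p)+kp\ne k(a+p)\quad\text{for }k\ge1. \tag{4}$$

On the other hand, $a+b+p=a+b+p+r+s=a+b+r$. So the graphs
$$G=\begin{pmatrix}p&a+b\\a+b&r\end{pmatrix},\qquad H=\begin{pmatrix}a+p&b\\b&a+p\end{pmatrix}$$
have the same one-node minimum base. Suppose that $Q$ is a common cover. By Lemma 3.1, the fibres $F,F'$ over the two nodes of $G$ have the same size $k$.

Call a label $Q(q,q')$ *inner* if $\psi(q)=\psi(q')$. At each node, the inner labels sum to $a+p$ and the others sum to $b$. The non-zero labels within $F$ equal $p$, so they are inner by (4). The non-zero labels within $F'$ equal $r$, so they are not inner.

Let $t$ be the sum of the inner labels between $F$ and $F'$. Summing over $F'$ gives $t=k(a+p)$, and summing over $F$ gives $t+kp=k(a+p)$. This contradicts (4), so $M$ is not a Leighton monoid.

## 7 Application: weighted graphs

The metric monoids of [1] satisfy $d(a+c,b+c)=d(a,b)$, so they are cancellative. In a cancellative monoid the periodic elements are the units of finite order. Theorem 6.1 therefore takes the following form.

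**Corollary 7.1.** *A cancellative monoid, and in particular a metric monoid, is a Leighton monoid if and only if it has refinement and all its units have finite order.*

The table lists the outcome for some common choices of weights.

| Weights | Leighton monoid | Obstruction |
|---|---|---|
| $\mathbb N$, $\mathbb Q_{\ge0}$, $\mathbb R_{\ge0}$, the monoid of Example 5.1 | yes | |
| $\mathbb Z_m$, any torsion abelian group | yes | |
| A distributive lattice with $0$, under join | yes | |
| Finite products of the above | yes | |
| $\mathbb Z$, $\mathbb R$, $\mathbb R^k$ | no | a unit of infinite order |
| $\mathbb N\cup\{\infty\}$, $[0,\infty]$ | no | $1$ is a summand of $\infty$ |
| $\{0,\dots,k\}$ with truncated addition, $k\ge2$ | no | $1+(k-1)=1+k$ has no coupling |

For real weights, firm connectivity is just connectivity through non-zero edges. Theorem 5.1 thus identifies what is missing from Leighton's hypothesis.

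**Corollary 7.2.** *Two connected symmetric $\mathbb R$-graphs have a common cover if and only if they have proportional minimum bases.*

For graphs with the same number of nodes, this is the condition on equitable partitions familiar from fractional isomorphism [15, 16]. For connected graphs with non-negative weights, the proportions are determined by the base. Example 3.1 shows that with signed weights they are not.

Finally, because Theorem 6.1 covers a whole first-order class of monoids, it gives a bound on the cover that depends neither on the labels nor on the monoid.

**Corollary 7.3.** *There is a function $f:\mathbb N\to\mathbb N$ with the following property. Let $M$ be any conical cancellative monoid with refinement. If two symmetric $M$-graphs have at most $n$ nodes each and isomorphic minimum bases, then they have a common cover with at most $f(n)$ nodes.*

*Proof.* Fix the node sets of $G$, $H$ and a common base, together with the two surjections onto the base. For given $n$ there are finitely many choices. Introduce a constant for each label.

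The assumptions on $M$, the symmetry of $G$ and $H$, and the fibration equations form a first-order theory. The existence of a common cover with at most $k$ nodes is a first-order sentence $\sigma_k$. By Corollary 7.1, every model of the theory satisfies some $\sigma_k$. By compactness, a single $\sigma_k$ holds in all models. ∎

Conicality is needed here. For an odd prime $m$, the graphs of Example 3.1, read over $\mathbb Z_m$, do have a common cover. But every such cover has at least $m$ nodes: otherwise the identity in the proof of Lemma 3.1 would again force equal fibres.

## 8 Conclusions

We characterized the almost cancellative monoids over which Leighton's theorem holds for $M$-fibrations. Over any cancellative monoid with refinement, including $\mathbb R$, we also characterized the pairs of firmly connected graphs that have a common cover. We have not classified the Leighton monoids that are not almost cancellative, and Example 6.1 shows that such a classification needs at least one further condition.
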